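# Edgeworth Expansions for Rank-Based Copula Estimators and the Accuracy of the Smoothed Beta Bootstrap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We derive an Edgeworth expansion, with remainder $O(n^{-1+\varepsilon})$, for the pseudo-likelihood estimator of a copula parameter and for related rank estimators. The dimension is arbitrary, the scores may be unbounded, and the copula need not be smooth. The leading correction can be of order $n^{-1/2}\log n$, as happens in the Gauss and Clayton families. We then determine the accuracy of resampling from the empirical beta copula. When correctly centered, this bootstrap removes the logarithm. It is second-order correct in the Frank and Gauss families, but its error is of exact order $n^{-1/2}$ in the Clayton and Gumbel–Hougaard families. The obstacle is tail dependence, under which no model-free method has a better rate locally uniformly. The parametric bootstrap has error $O_p(n^{-1+\varepsilon})$ in all four families. We also expand the coverage probabilities of bootstrap confidence limits.

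## 1 Introduction

Consider a random sample $X_1,\dots,X_n$ from a continuous distribution on $\mathbb R^d$ with copula $C$. Write $R_{ij}$ for the rank of $X_{ij}$ in the $j$th coordinate, and put $\hat U_i=(R_{i1},\dots,R_{id})/(n+1)$. A dependence parameter is commonly estimated by a root $\hat\theta$ of

$$\sum_{i=1}^n J_\theta(\hat U_i)=0. \tag{1}$$

If $J_\theta=\partial_\theta\log c_\theta$ is the score of a family of copula densities, then $\hat\theta$ is the pseudo-likelihood estimator [6, 18]. The choice $J_\theta=J-\theta$ gives linear rank statistics of Spearman's type.

The empirical beta copula $\mathbb C_n^\beta$ of [16] is the law of a vector $V$ generated in two steps. An index $i$ is chosen uniformly, and the coordinates $V_j$ are then drawn independently from the beta distributions $\mathcal B(R_{ij},n+1-R_{ij})$. Kiriliouk, Segers and Tsukahara [10] proved the first-order validity of resampling from $\mathbb C_n^\beta$, the *smoothed beta bootstrap*, for the empirical copula process. In their simulations its performance varied between families. For the Clayton parameter $\theta=2$, nominal 95% intervals had coverage between 0.904 and 0.933, which they could not explain. They proposed higher-order asymptotics as a way to understand such differences, and left the expansions open.

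Asymptotic normality of rank statistics with unbounded scores is well understood [3, 6, 14, 18]. Later work on smooth empirical copulas, such as [12, 17], also establishes first-order results. The classical Edgeworth expansions for rank statistics concern the null hypothesis or contiguous alternatives [1, 5, 15]. The general theory of symmetric statistics [2, 4, 13] is designed for statistics whose Hoeffding components of order three and higher are negligible at the scale $n^{-1/2}$. With a logarithmic score, however, the few most extreme observations interact at exactly that scale. The small-sample bias of the pseudo-likelihood estimator has been studied by simulation [11], but we know of no Edgeworth expansion covering the usual families.

This paper supplies such an expansion and uses it to compare resampling methods. The extreme observations enter the expansion only through a bias term, which may grow like $\log n$. The accuracy of a bootstrap is therefore decided by how well it estimates one number. The empirical beta copula estimates that number with bounded error. Under tail dependence, the error cannot tend to zero uniformly unless a model is used.

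Section 2 reviews the first-order theory and fixes the assumptions. The main results are in Section 3. Section 4 applies them to the four families considered in [10], and Section 5 lists some open questions. The proofs are collected in the Appendix.

## 2 Review on rank-based estimation

We identify a copula with its probability measure and write $Pf=\int f\,dP$. The empirical law of $\hat U_1,\dots,\hat U_n$ is denoted by $\hat P_n$. For $u\in(0,1)^d$, put

$$s(t)=t(1-t),\qquad s_j=s(u_j),\qquad s_*=\min_j s_j,\qquad \tilde s=s+1/n,\qquad D_j=s_j\,\partial_j .$$

Thus $D_j$ is differentiation with respect to $\operatorname{logit}u_j$. For a multi-index $k$, let $D^k=\prod_jD_j^{k_j}$. Dots denote derivatives in $\theta$.

**Condition 2.1.** The set $\Theta$ is a compact interval, and $J$ is infinitely differentiable on $\Theta\times(0,1)^d$. For all $r$ and $k$ there is a constant $K$ such that $|\partial_\theta^rD^kJ_\theta(u)|\le K\{\log(1/s_*)\}^K$.

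Let $P$ be a copula or $\hat P_n$, with marginal distribution functions $P_j$. The influence function of the rank statistic with score $f$ is

$$w_P[f](x)=f(x)-Pf+\sum_j\int\bigl(1\{x_j\le y_j\}-P_j(y_j)\bigr)\,\partial_jf(y)\,dP(y).$$

Let $\theta(P)$ be the root of $PJ_\theta=0$ in $\Theta$, defined arbitrarily if there is no unique root. With $J=J_{\theta(P)}$ and $w=w_P=w_P[J]$, set

$$I=-P\dot J,\qquad \sigma^2=Pw^2,\qquad \tau=\sigma/I .$$

Then $\hat\theta=\theta(\hat P_n)$, and $\hat\tau^2=\tau(\hat P_n)^2$ is the plug-in estimator of the asymptotic variance found in [6].

**Condition 2.2.** We have $C\dot J_\theta<0$ on $\Theta$, and $CJ_{\theta_0}=0$ at an interior point $\theta_0$. Moreover, Cramér's condition $\limsup_{|t|\to\infty}|Ce^{itw_C}|<1$ holds.

We abbreviate $J_{\theta_0}$ to $J_0$. No model for $C$ is assumed. By the *likelihood case* we mean that $J_\theta$ is the score of copulas $C_\theta$ with positive densities, that $C=C_{\theta_0}$ for an interior point $\theta_0$, and that the Fisher information at $\theta_0$ is positive.

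**Proposition 2.3.** *In the likelihood case, Condition 2.1 implies Condition 2.2 on a neighborhood of $\theta_0$.*

For a sample of size $n$ from a copula $P$, define

$$H_n^0(x;P)=\Pr\Bigl\{\frac{\sqrt n(\hat\theta-\theta(P))}{\tau(P)}\le x\Bigr\},\qquad H_n^1(x;P)=\Pr\Bigl\{\frac{\sqrt n(\hat\theta-\theta(P))}{\hat\tau}\le x\Bigr\}.$$

**Algorithm 2.4 (Studentized smoothed beta bootstrap).**

1. Solve $\int J_\theta\,d\mathbb C_n^\beta=0$ to obtain $\theta^\beta=\theta(\mathbb C_n^\beta)$.
2. Draw $n$ independent vectors from $\mathbb C_n^\beta$, and compute $\hat\theta^\#$ and $\hat\tau^\#$ from their ranks.
3. Return the replicate $\sqrt n(\hat\theta^\#-\theta^\beta)/\hat\tau^\#$.

The replicates have conditional distribution function $H_n^1(\cdot\,;\mathbb C_n^\beta)$. The parametric bootstrap, whose first-order theory is in [7], uses $H_n^1(\cdot\,;C_{\hat\theta})$. We disregard Monte Carlo error. As usual [9], an approximation is called *second-order correct* if its uniform error is $o_p(n^{-1/2})$.

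## 3 Higher-order accuracy

Throughout, $\varepsilon>0$ is arbitrary, and $\Phi$ and $\varphi$ are the standard normal distribution function and density. Coefficients written without an argument are evaluated at $C$.

### 3.1 The Edgeworth expansion

For a copula $P$, let $G_j(t)=P[w\,1\{x_j\le t\}]$, regarded as a function of the $j$th coordinate. Put

$$M=P\ddot J,\quad \kappa=Pw^3,\quad \gamma=P\bigl(w\,w_P[\dot J]\bigr),\quad \lambda=P\Bigl[2w\sum_jG_j\partial_jJ+\sum_{j,k}G_jG_k\partial_j\partial_kJ\Bigr].$$

These numbers are finite under Condition 2.1. They determine the polynomials

$$p_i(x)=\frac{\kappa+3\lambda}{6\sigma^3}(x^2-1)+r_ix^2,\qquad r_0=\frac{\gamma}{I\sigma}+\frac{M\sigma}{2I^2},\qquad r_1=-r_0-\frac{\kappa+2\lambda}{2\sigma^3}.$$

Define the *rank bias* and the *smoothing bias* by

$$b_n(P)=n\bigl(\mathrm E_P\,\hat P_nJ_0-PJ_0\bigr),\qquad e_n=n\bigl(\mathbb C_n^\beta J_0-\hat P_nJ_0\bigr).$$

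**Theorem 3.1.** *Under Conditions 2.1 and 2.2, for $i=0,1$ and uniformly in $x$,*

$$H_n^i(x;C)=\Phi(x)-\frac{\varphi(x)}{\sqrt n}\Bigl\{\frac{b_n(C)}{\sigma}+p_i(x)\Bigr\}+O(n^{-1+\varepsilon}).$$

The coefficient $b_n(C)$ need not be bounded. To evaluate it we use the following condition on a score $f$.

**Condition 3.2.** There are positive functions $A_1,\dots,A_d$ and a constant $K$ such that:

1. $|D^kf|\le A_j$ whenever $k_j\ge1$ and $|k|\le3$;
2. $A_j(v)\le KA_j(u)(1+|\operatorname{logit}v-\operatorname{logit}u|)^K$ for all $u,v$;
3. the function $\bar A_j(t)=\mathrm E[A_j(U)^2\mid U_j=t]$, where $U\sim C$, is bounded.

We say that $f$ has *bounded logit derivatives* if the $A_j$ can be taken constant. It has *vanishing envelopes* if they can be chosen so that $\bar A_j(t)\to0$ as $t\to0$ and as $t\to1$.

Let $\Gamma^P_{jk}(u)=\operatorname{Cov}_P(1\{U_j\le u_j\},1\{U_k\le u_k\})$ and

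$$g_{n,P}=\frac12\sum_j\frac{(1-2u_j)D_jJ_0}{\tilde s_j}+\frac12\sum_{j,k}\frac{\Gamma^P_{jk}\,D_jD_kJ_0}{\tilde s_j\tilde s_k},\qquad g_n^\circ=\frac12\sum_j\frac{D_j^2J_0-(1-2u_j)D_jJ_0}{\tilde s_j}.$$

**Proposition 3.3.** *Let $J_0$ satisfy Condition 3.2.*

*(a) We have $b_n(C)=Cg_{n,C}+O(1)$ and $\mathrm Ee_n=Cg_n^\circ+O(1)$. Both are $O(\log n)$.*

*(b) We have $\mathrm E|b_n(\mathbb C_n^\beta)-b_n(C)|=O(1)$. With vanishing envelopes, this is $o(1)$.*

*With bounded logit derivatives, the $O(1)$ terms are bounded uniformly over all copulas $C$. For (b), it suffices that the hypothesis hold for $J_0-\sum_jh_j(u_j)$, for some integrable functions $h_j$.*

### 3.2 Accuracy of the bootstrap

Let $\mathcal D_n=\|H_n^1(\cdot\,;\mathbb C_n^\beta)-H_n^1(\cdot\,;C)\|_\infty$ be the error of Algorithm 2.4.

**Theorem 3.4.** *Under Conditions 2.1 and 2.2, uniformly in $x$,*

$$H_n^1(x;\mathbb C_n^\beta)-H_n^1(x;C)=-\varphi(x)\,\frac{b_n(\mathbb C_n^\beta)-b_n(C)}{\sigma\sqrt n}+O_p(n^{-1+\varepsilon}). \tag{2}$$

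*(a) If the ordinary partial derivatives of $J_0$ up to order three are bounded, then $\mathcal D_n=O_p(n^{-1+\varepsilon})$.*

*(b) Under the hypothesis of Proposition 3.3(b), $\mathcal D_n=O_p(n^{-1/2})$. With vanishing envelopes, $\mathcal D_n=o_p(n^{-1/2})$.*

*(c) In the likelihood case, $\|H_n^1(\cdot\,;C_{\hat\theta})-H_n^1(\cdot\,;C)\|_\infty=O_p(n^{-1+\varepsilon})$.*

### 3.3 A lower bound under tail dependence

Let $d=2$. The next condition concerns one corner of the unit square, which we move to the origin by reflection. It says that $C$ is tail dependent there and that the score responds to this dependence.

**Condition 3.5.** There are a closed square $S\subset(0,\infty)^2$ and $c_0>0$ with the following property. For all small $\delta$, the copula $C$ has a density at least $c_0/\delta$ on $\delta S$, and $|\partial_1\partial_2J_0|\ge c_0/\delta^2$ on $\delta S$.

**Theorem 3.6.** *Assume Conditions 2.1, 2.2 and 3.5, and let $J_0$ have bounded logit derivatives. Fix any $m>0$.*

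*(a) We have $\liminf_n\Pr(\sqrt n\,\mathcal D_n\ge m)>0$. Hence $n^{-1/2}$ is the exact order of $\mathcal D_n$.*

*(b) There are copulas $C_n'$ at Hellinger distance $O(n^{-1/2})$ from $C$ such that*

$$\liminf_n\ \inf_{\hat H}\ \max_{P\in\{C,C_n'\}}\Pr\nolimits_P\bigl\{\sqrt n\,\|\hat H-H_n^1(\cdot\,;P)\|_\infty\ge m\bigr\}>0,$$

*where the infimum is over all estimators, even those that use the true margins.*

*(c) Under every sequence of copulas at Hellinger distance $O(n^{-1/2})$ from $C$, Algorithm 2.4 has error $O_p(n^{-1/2})$.*

So under tail dependence the smoothed beta bootstrap is not second-order correct, but it attains the local minimax rate.

### 3.4 Confidence limits

Let $S_n=\sqrt n(\hat\theta-\theta_0)/\hat\tau$, $0<\alpha<1$ and $z=\Phi^{-1}(\alpha)$.

**Theorem 3.7.** *Assume Conditions 2.1 and 2.2.*

*(a) If $q_\alpha$ is the $\alpha$-quantile of the replicates in Algorithm 2.4, then*

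$$\Pr(S_n\le q_\alpha)=\alpha+\varphi(z)\,\frac{\mathrm Eb_n(\mathbb C_n^\beta)-b_n(C)}{\sigma\sqrt n}+O(n^{-1+\varepsilon}).$$

*In particular, equal-tailed intervals have coverage error $O(n^{-1+\varepsilon})$. One-sided limits have this error in the case of Theorem 3.4(a), and so do those of the parametric bootstrap in the likelihood case.*

*(b) If the replicates are centered at $\hat\theta$ instead of $\theta^\beta$, the expansion in (a) holds with $\mathrm Ee_n$ added to the numerator.*

*(c) Let $J_\theta$ have bounded logit derivatives, uniformly in $\theta$. The percentile limit $\theta^\#_\alpha$, that is, the $\alpha$-quantile of $\hat\theta^\#$, satisfies*

$$\Pr(\theta_0\le\theta_\alpha^\#)=\alpha+\varphi(z)\,\frac{2b_n(C)+\mathrm Ee_n}{\sigma\sqrt n}+O\Bigl(\sqrt{\frac{\log n}{n}}\Bigr).$$

## 4 Four families of copulas

We now take $d=2$ and consider the pseudo-likelihood estimator. Condition 2.1 can be read off the formulas below, and Condition 2.2 follows from Proposition 2.3. Table 1 summarizes the conclusions.

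**Table 1.** Uniform error in approximating the law of $S_n$.

| Family | Normal approximation | Smoothed beta bootstrap | Parametric bootstrap |
|---|---|---|---|
| Frank | $O(n^{-1/2})$ | $O_p(n^{-1+\varepsilon})$ | $O_p(n^{-1+\varepsilon})$ |
| Gauss, $\rho\ne0$ | exact order $n^{-1/2}\log n$ | $o_p(n^{-1/2})$ | $O_p(n^{-1+\varepsilon})$ |
| Clayton, $\theta>0$ | exact order $n^{-1/2}\log n$ if $B(\theta)\neq0$ in (3) | exact order $n^{-1/2}$ | $O_p(n^{-1+\varepsilon})$ |
| Gumbel–Hougaard, $\theta>1$ | $O(n^{-1/2}\log n)$ | exact order $n^{-1/2}$ | $O_p(n^{-1+\varepsilon})$ |

### 4.1 The Frank and Gauss families

The Frank density is positive and smooth on the closed unit square, so Theorem 3.4(a) applies.

For the Gauss family with $|\rho|<1$, let $x=\Phi^{-1}(u_1)$ and $y=\Phi^{-1}(u_2)$. Then

$$J_\rho=\frac{\rho(1-\rho^2)+(1+\rho^2)xy-\rho(x^2+y^2)}{(1-\rho^2)^2},\qquad w=\frac{1+\rho^2}{(1-\rho^2)^2}\Bigl\{xy-\frac\rho2(x^2+y^2)\Bigr\},$$

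and $\sigma=(1+\rho^2)/(1-\rho^2)$. The expansion of Mills' ratio gives $|D_1^kx|\le K_k/(1+|x|)$ for $k\ge1$. As $|x|\to\infty$, it also gives $|x|D_1x\to1$ and $D_1^2x=O(|x|^{-3})$.

Hence $w$, which differs from $J_\rho$ by an additive function, has the vanishing envelope $A_1=K(1+|y-\rho x|)/(1+|x|)$, and symmetrically $A_2$. The score itself has envelopes $K(1+A_j)$.

At both ends of $(0,1)$ we have $(1-2u_j)\mathrm E[D_jJ_\rho\mid u_j]\to\rho/(1-\rho^2)$ and $\mathrm E[D_j^2J_\rho\mid u_j]\to0$. The mixed derivative $D_1D_2J_\rho$ tends to zero at the boundary. Proposition 3.3(a) therefore yields

$$\frac{b_n(C)}{\sigma\log n}\to\frac{2\rho}{1+\rho^2},\qquad \frac{\mathrm Ee_n}{\sigma\log n}\to-\frac{2\rho}{1+\rho^2}.$$

### 4.2 The Clayton family

Put $a=1/\theta$, $t=C_\theta(u)$, $p=(t/u_1)^\theta$ and $q=(t/u_2)^\theta$, so that $p+q=1+t^\theta$. The score is

$$J_\theta=\frac1{1+\theta}+a\log(pq)-a(2+a)(p\log p+q\log q)+(2+a)t^\theta\log t .$$

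The operator $u_1\partial_1$ maps $\log t$, $\log p$ and $\log q$ to $p$, $-\theta(1-p)$ and $\theta p$, and $u_2\partial_2$ acts symmetrically. Thus the logit derivatives are bounded.

As $t\to0$, the score and its derivatives converge to those of a function of $\log(p/q)$, with $q=1-p$. On this function $D_1$ and $D_2$ act as $-\theta$ and $\theta$ times differentiation. Its first two derivatives are

$$J'=a(q-p)-a(2+a)pq\log\frac pq,\qquad J''=-a(4+a)pq-a(2+a)pq(q-p)\log\frac pq .$$

Near the diagonal, $J''<0$ and the density is of order $1/t$. So Condition 3.5 holds.

Under $C_\theta$, the variable $t$ has density $(1+a)(1-t^\theta)$, and $(p-t^\theta)/(1-t^\theta)$ is uniform and independent of $t$ [8]. Moreover, $1/u_1=p^a/t$, and both $g_{n,C}$ and $g_n^\circ$ are bounded by $K/(t+1/n)$. Dominated convergence and Proposition 3.3(a) give

$$\frac{b_n(C)}{\log n}\to B(\theta)=(1+a)(m_1-m_2+m_3),\qquad \frac{\mathrm Ee_n}{\log n}\to B^\circ(\theta)=-(1+a)(m_1+m_2). \tag{3}$$

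Here, with $h=\sum_{k\ge2}\{1/k-1/(k+a)\}$,

$$\begin{aligned}
m_1&=-\theta\int_0^1p^aJ'\,dp=\frac a{(a+1)(a+2)}+\frac h{a+3},\\
m_2&=-\theta^2\int_0^1p^aJ''\,dp=\frac\theta{a+3}\Bigl(\frac{a+4}{a+2}-\frac{2+ah}{a+4}\Bigr),\\
m_3&=-\theta^2\int_0^1(pq)^aJ''\,dp=\theta(a+3)\frac{\Gamma(a+2)^2}{\Gamma(2a+4)}.
\end{aligned}$$

Since $m_1+m_2>0$, beta smoothing lowers the parameter by an amount of order $n^{-1}\log n$ for every $\theta>0$.

**Table 2.** Coefficients of $\log n$ for the Clayton family.

| $\theta$ | $B$ (normal limit) | $B^\circ$ (centering at $\hat\theta$) | $2B+B^\circ$ (percentile limit) |
|---|---|---|---|
| 1 | $4/15$ | $-7/6$ | $-19/30$ |
| 2 | $-0.042$ | $-1.455$ | $-1.539$ |

At $\theta=2$ the estimator has almost no logarithmic bias, whereas the percentile limits are displaced with a coefficient about 37 times as large. At $\theta=1$ the ratio of magnitudes is about 2.4. This provides a mechanism for the undercoverage reported in [10, Table 4], and Algorithm 2.4 removes the displacement. We do not claim to reproduce that table, which concerns two-sided intervals with $n\le100$.

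### 4.3 The Gumbel–Hougaard family

Put $x=-\log u_1$, $y=-\log u_2$, $\ell=(x^\theta+y^\theta)^{1/\theta}$, $p=(x/\ell)^\theta$, $q=1-p$ and $H=-p\log p-q\log q$. Then

$$J_\theta=\frac{\log(pq)}\theta+\frac H{\theta^2}\Bigl(\ell+2\theta-1-\frac\ell{\ell+\theta-1}\Bigr)+\frac1{\ell+\theta-1}.$$

We have $x\partial_xp=\theta pq$ and $x\partial_x\ell=p\ell$. Hence every derivative of positive order under $x\partial_x$ and $y\partial_y$ is bounded by $K(1+\ell H)$, which is at most $K'\{1+\min(x,y)\}$ because $\theta>1$. Since $D_1=-\{(1-e^{-x})/x\}\,x\partial_x$, the logit derivatives are bounded.

Near the diagonal at the corner $(1,1)$, the density is of order $1/\ell$. The score converges there, with its derivatives, to $\theta^{-1}\log(pq)+(2\theta-1)\theta^{-2}H$ plus a constant. The second derivative of this limit in $\log(p/q)$ is negative at $p=1/2$. So Condition 3.5 holds.

## 5 Concluding remarks

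In the four families, the smoothed beta bootstrap is second-order correct exactly when there is no tail dependence. Its replicates should be centered at $\theta(\mathbb C_n^\beta)$, since centering at $\hat\theta$ can cost a factor $\log n$. When the model is trusted, the studentized parametric bootstrap is accurate to nearly $1/n$, with or without tail dependence.

We have treated a scalar parameter and resampling schemes without ties. The exact order of the two-sided coverage error also remains open. The square of the displacement in Section 4.2 suggests $n^{-1}\log^2n$, but a proof would require a further term of the expansion.

## Appendix: Mathematical Proofs

**Conventions.** The sample $U_1,\dots,U_n$ is drawn from a copula $P$, and $\mathbb P_n$ is its empirical measure. The constants $K$ and $c>0$ may change from line to line.

We write $X\prec a$, or $X=O_\prec(a)$, if $\Pr(|X|>n^\varepsilon a)\le n^{-A}$ for all $\varepsilon,A>0$ and all large $n$. The notation also applies to deterministic quantities. Such bounds are preserved by maxima over polynomially many terms, and they pass to moments when $X$ is polynomially bounded. Burkholder's inequality gives the following principle.

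(B) If resampling any one of $m$ independent variables changes a polynomially bounded statistic by $O_\prec(a)$, then the statistic differs from its mean over these variables by $O_\prec(a\sqrt m)$.

Because the margins are uniform, $P(1/\tilde s_*)\prec1$ and $\mathbb P_n(1/\tilde s_*)\prec1$.

Put $k_t(y)=(1\{t\le y\}-y)/s(y)$. Then $|k_t(y)|\le1/\max\{s(t),s(y)\}$, and

$$w_P[f](x)=f(x)-Pf+\sum_j\int k_{x_j}(y_j)D_jf(y)\,dP(y). \tag{4}$$

**Truncation.** Multiply $J_\theta$ by $\prod_j\chi(n^{10}s_j)$, where $\chi$ is smooth, vanishes on $[0,1]$ and equals one on $[2,\infty)$. This changes neither $\hat\theta$ nor $\hat\tau$.

The $L^4(dt)$ norm of $k_t(y)$ is at most $Ks(y)^{-3/4}$. By Minkowski's inequality, $w_P[J_\theta]$ and $w_P[\dot J_\theta]$ lie in $L^4(P)$ and change by $O(n^{-2})$ in that norm. Hardy's inequality gives the same for $G_j/s$. Hence all the coefficients are finite. They, $b_n$ and $e_n$ change by $O(n^{-2})$.

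All bounds involving $\prec$ below refer to the truncated score, and bounds with explicit constants refer to the original one. Call a deterministic function *regular* if its supremum norm and its Lipschitz constant in logit coordinates are $\prec1$. After truncation, the functions $\partial_\theta^rD^kJ_\theta$, their influence functions (4), and $G_j/s$ are regular.

**Lemma A.1.** *Let $f,q$ be deterministic, with $\|f\|_\infty,\|q\|_\infty\prec1$ and $f=0$ where $s_*<n^{-10}$. Put $Z_j^q(t)=(\mathbb P_n-P)[q\,(1\{x_j\le t\}-t)]$. Then $Z_j^q(t)\prec(\tilde s(t)/n)^{1/2}$ uniformly in $t$, and*

$$\mathbb P_n\bigl[fZ_j^q/\tilde s_j\bigr]=P\bigl[fZ_j^q/s_j\bigr]+O_\prec(1/n).$$

*Proof.* The first bound follows from Bernstein's inequality at the points $t=i/n$, because each interval between two such points contains $\prec1$ observations. It implies that replacing $s_j$ by $\tilde s_j$ on the right costs $O_\prec(1/n)$.

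The remaining difference is $n^{-2}\sum_{i,l}h(U_i,U_l)$, where $h$ is the doubly centered version of $q(x)f(y)(1\{x_j\le y_j\}-y_j)/\tilde s(y_j)$. We have $|h(x,y)|\prec1/\max\{\tilde s(x_j),\tilde s(y_j)\}$. The diagonal terms therefore sum to $O_\prec(n)$.

The other terms form a martingale with increments $\sum_{i<l}\{h(U_i,U_l)+h(U_l,U_i)\}$. By Bernstein's inequality given $U_l$, the $l$th increment is $\prec(n/\tilde s(U_{lj}))^{1/2}$. The squared increments sum to $O_\prec(n^2)$, and Burkholder's inequality finishes the proof. ∎

Taking $q=1$ shows that

$$s(\hat U_{ij})\prec\tilde s(U_{ij})\prec s(\hat U_{ij}),\qquad \operatorname{logit}\hat U_{ij}-\operatorname{logit}U_{ij}\prec\{n\tilde s(U_{ij})\}^{-1/2}. \tag{5}$$

Call a sequence of copulas $P$ *admissible* if each of the following is $\prec n^{-1/2}$:

- $\sup_\theta|(P-C)\dot J_\theta|$;
- the differences between the values of $\theta,I,M,\sigma,\kappa,\gamma,\lambda$ at $P$ and at $C$;
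- $\sup_{|t|\le n}|Pe^{itw_P}-Ce^{itw_C}|/(1+|t|)$.

A random copula that obeys these bounds lies in a deterministic class obeying them uniformly, outside an event whose probability is smaller than any power of $1/n$. Results for admissible sequences therefore apply to it conditionally.

**Lemma A.2.** *Copulas at Hellinger distance $\prec n^{-1/2}$ from $C$ are admissible. If $P$ is admissible, then so is $\mathbb C_n^\beta$. Moreover, for $f=\partial_\theta^rJ_\theta$ and uniformly in $\theta$,*

$$(\hat P_n-P)f\prec n^{-1/2},\qquad w_{\hat P_n}[f](\hat U_i)-w_P[f](U_i)\prec\{n\tilde s_*(U_i)\}^{-1/2}. \tag{6}$$

*Proof. Step 1.* Let $P'$ be $\hat P_n$, $\mathbb C_n^\beta$, or a copula at Hellinger distance $\prec n^{-1/2}$ from $P$. We claim that, for regular $f$ and uniformly in $t$,

$$(P'-P)f\prec n^{-1/2},\qquad E(t):=(P'-P)\bigl[f\,(1\{x_j\le t\}-t)\bigr]\prec(\tilde s(t)/n)^{1/2}. \tag{7}$$

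In the Hellinger case this follows from the Cauchy–Schwarz inequality. For the other cases, take $t\le1/2$ by symmetry.

Couple $\hat P_n$ and $\mathbb C_n^\beta$ by generating $V$ from a randomly chosen $\hat U$. Given $\hat U$, the $L^2$ norm of $\operatorname{logit}V-\operatorname{logit}\hat U$ is at most $K\{ns_*(\hat U)\}^{-1/2}$. Over any $m$ pseudo-observations these bounds sum to at most $K\sqrt m$. Furthermore,

$$\Pr\bigl(1\{V_j\le t\}\ne1\{\hat U_j\le t\}\bigr)=n^{-1}\mathrm E\bigl|\operatorname{Bin}(n,t)-\lfloor(n+1)t\rfloor\bigr|\le K(\tilde s(t)/n)^{1/2}. \tag{8}$$

Thus $\mathbb C_n^\beta-\hat P_n$ obeys both bounds in (7) deterministically, with a constant proportional to the supremum and Lipschitz norms of $f$.

The same argument applies to $\hat P_n-\mathbb P_n$, using (5). The crossing probability is now at most $|Z_j^1(t)|+2/n$. Finally, $\mathbb P_n-P$ is covered by Hoeffding's inequality and Lemma A.1. This proves (7).

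*Step 2.* Bound (7) and a net in $\theta$ give the claims on $\theta$, $I$, $M$ and on integrals of $\partial_\theta^rJ_\theta$.

For the integrals in (4), apply (7) with $D_jf$ in place of $f$. Integration by parts gives

$$\int k_t(y_j)D_jf\,d(P'-P)=-\operatorname{logit}(t)\,(P'-P)D_jf-\int E(y-)\,dk_t(y).$$

The measure $|dk_t|$ has an atom $1/s(t)$ at $t$ and density $k_t^2$ elsewhere. So the right side is $\prec\{ns(t)\}^{-1/2}$ if $s(t)\ge1/(4n)$. For other $t$, both integrals on the left are $\prec1$. When $P'=\hat P_n$, the different centering in $w_{P'}$ adds a constant that is $\prec1/n$.

Consequently $w_{P'}[f]-w_P[f]\prec(n\tilde s_*)^{-1/2}$, which together with (5) gives (6). For copulas $P'$, this bound and (7) give $(G_j^{P'}-G_j^P)/s\prec(n\tilde s)^{-1/2}$.

Each of $\sigma^2,\kappa,\gamma,\lambda$ is an integral of products of regular functions. Replace the integrands at $P'$ by those at $P$, and then apply (7). Each operation costs $O_\prec(n^{-1/2})$. For the characteristic function, do the same with the regular function $e^{itw_P}/(1+|t|)$ and a net in $t$. ∎

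For fixed $u$, put $\xi_l=(1\{U_{lj}\le u_j\})_j$ and $\hat U(u)=(\mathbf 1+\sum_{l=2}^n\xi_l)/(n+1)$. This vector has the conditional law of $\hat U_1$ given $U_1=u$. Hence

$$b_n(P)=n\int\eta(u;P)\,dP(u),\qquad \eta(u;P)=\mathrm E_PJ_0(\hat U(u))-J_0(u).$$

**Lemma A.3.** *Let $f=\partial_\theta^rJ_\theta$ and $s^k=\prod_js_j^{k_j}$. Uniformly in $u$ and $P$,*

$$s^k\partial^kf(\hat U(u))\prec1,\qquad s^k\bigl\{\mathrm E\,\partial^kf(\hat U(u))-\partial^kf(u)\bigr\}\prec\frac1{n\tilde s_*}.$$

*This remains true if boundedly many $\xi_l$ are replaced by fixed points of $[0,1]^d$. In particular, $b_n(P)\prec1$.*

*Proof.* Bernstein's inequality gives $s_j\prec s(\hat U_j(u))$, and hence the first bound. When $s_*\le n^{-1+\varepsilon}$, the second follows from it up to a factor $n^\varepsilon$.

Otherwise, $|\hat U_j(u)-u_j|\le s_j/2$ for all $j$ with overwhelming probability. This difference has mean $O(1/n)$ and variance $O(s_j/n)$. Taylor's formula with a second-order remainder gives the claim. ∎

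The next proposition contains Theorem 3.1 as the case $P=C$, $Y=0$. Call a symmetric rank statistic $Y$ *stable* if $\|Y\|_\infty\prec1$ and if changing the first observation changes $Y$ by $O_\prec(1/(n\delta))$, deterministically. Here $\delta$ is the smaller of the two values of $s_*(\hat U_1)$.

**Proposition A.4.** *Let $P$ be admissible, let $Y$ be stable, and let $W_i$ be the statistic with distribution function $H_n^i(\cdot\,;P)$. Uniformly in $x$,*

$$\Pr\bigl(W_i+n^{-1/2}Y\le x\bigr)=\Phi(x)-n^{-1/2}\varphi(x)\{b_n(P)/\sigma+\mathrm EY+p_i(x)\}+O_\prec(1/n).$$

*Proof.* By admissibility and Lemma A.3, we may evaluate all coefficients, including the score in $b_n(P)$, at $P$ and $\theta=\theta(P)$. Write $T=\hat P_nJ$, $\dot w=w_P[\dot J]$ and $L=\sqrt n\,\mathbb P_nw/\sigma$.

*Step 1: stochastic expansion.* Distinguishing the same two cases as in Lemma A.3, we get

$$J(\hat U_l)=J(U_l)+\sum_j\bigl(D_jJ\,Z_j^1/\tilde s_j\bigr)(U_l)+O_\prec\bigl(1/\{n\tilde s_*(U_l)\}\bigr). \tag{9}$$

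By Lemma A.1, $T=\mathbb P_nw+R$ with $R\prec1/n$. Likewise $\hat P_n\dot J=-I+\mathbb P_n\dot w+O_\prec(1/n)$.

To expand the variance estimator, let $w_l=w(U_l)$ and $\hat w_l=w_{\hat P_n}[J](\hat U_l)$. By (6),

$$n^{-1}\sum_l\hat w_l^2=2n^{-1}\sum_lw_l\hat w_l-\mathbb P_nw^2+O_\prec(1/n).$$

Interchanging sums gives

$$n^{-1}\sum_lw_l\hat w_l=n^{-1}\sum_l\Bigl\{w_lJ(\hat U_l)+\sum_j(G_j+Z_j^w-Z_j^1\,\mathbb P_nw)(U_{lj})\,\partial_jJ(\hat U_l)\Bigr\}-T\,\mathbb P_nw .$$

The terms containing $\mathbb P_nw$ are $\prec1/n$. Expand the others as in (9) and apply Lemma A.1. Up to $O_\prec(1/n)$, the result is

$$\mathbb P_n\Bigl[wJ+\sum_jG_j\partial_jJ\Bigr]+\sum_jP\Bigl[Z_j^1\Bigl(w\,\partial_jJ+\sum_kG_k\partial_j\partial_kJ\Bigr)+Z_j^w\partial_jJ\Bigr].$$

This is $\sigma^2$ plus a linear functional of $\mathbb P_n-P$. At the signed measure $w\,dP$, that functional equals $\kappa+\lambda$. Hence $n^{-1}\sum_l\hat w_l^2=\sigma^2+\mathbb P_nv+O_\prec(1/n)$, where $Pv=0$, $\|v\|_\infty\prec1$ and $P(vw)=\kappa+2\lambda$.

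By (6), equation (1) has a unique root in $\Theta$ with overwhelming probability, and $\hat\theta-\theta\prec n^{-1/2}$. Taylor expansion in $\theta$ now yields

$$\begin{aligned}
I(\hat\theta-\theta)&=T(1+\mathbb P_nf_0)+O_\prec(n^{-3/2}),\qquad f_0=\dot w/I+Mw/(2I^2),\\
I(\hat P_n)&=I-\mathbb P_n(\dot w+Mw/I)+O_\prec(1/n),\\
\sigma^2(\hat P_n)&=\sigma^2+\mathbb P_n(v+2\gamma w/I)+O_\prec(1/n).
\end{aligned}$$

Put $f_1=-Mw/(2I^2)-(v+2\gamma w/I)/(2\sigma^2)$. Then $P(f_iw)/\sigma=r_i$ and

$$W_i=L+\Delta+O_\prec(1/n),\qquad \Delta=\sqrt nR/\sigma+L\,\mathbb P_nf_i\prec n^{-1/2}.$$

Fix a cube $\mathcal Q=[\delta_0,1-\delta_0]^d$ with small $\delta_0>0$. Let $\bar Y$ be the conditional mean of $Y$ given the indices and values of the observations outside $\mathcal Q$. By stability, (5) and (B), we have $Y-\bar Y\prec n^{-1/2}$. The proposed expansion has a bounded derivative in $x$. It therefore suffices to prove it for $W=L+\Delta+n^{-1/2}\bar Y$.

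*Step 2: frequencies $|t|\le n^\varepsilon$.* In this step, error terms may carry a factor $(1+|t|)^K$ with $K$ fixed. Put

$$\psi=Pe^{itw/(\sigma\sqrt n)},\qquad a=e^{itw/(\sigma\sqrt n)}-\psi=\frac{itw}{\sigma\sqrt n}+O_\prec(1/n).$$

For fixed $u$ and $0\le y\le1$, define

$$Q_u(y)=\mathrm E\Bigl[J(\hat U(u))\prod_{l=2}^n\{\psi+y\,a(U_l)\}\Bigr].$$

Every factor in the product has modulus at most one. In the $r$th derivative of $Q_u$, the factors with $l=2,\dots,r+1$ become $a(U_l)$, and a multiplier $(n-1)\cdots(n-r)$ appears.

Let $\iota=(1\{u_j>1/2\})_j$. Since $Pa=0$, we may replace $J(\hat U(u))$ in this derivative by its $r$-fold difference, in which each of $\xi_2,\dots,\xi_{r+1}$ is compared with $\iota$. That difference is a sum, over $j_2,\dots,j_{r+1}$, of

$$(n+1)^{-r}\prod_{l=2}^{r+1}(\xi_{l,j_l}-\iota_{j_l})$$

times an average of $\partial_{j_2}\cdots\partial_{j_{r+1}}J$ over points covered by Lemma A.3. Because $\Pr(\xi_{lj}\ne\iota_j)\le2s_j$, each singular factor $1/s_j$ is cancelled. Thus $Q_u'''\prec n^{-3/2}$ uniformly in $u$ and $y$. With $a_j(u)=P[a\,1\{x_j\le u_j\}]$, we also obtain

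$$\begin{aligned}
Q_u(0)&=\psi^{n-1}\{J(u)+\eta(u;P)\},\\
Q_u'(0)&=\psi^{n-2}\sum_ja_j\partial_jJ+O_\prec\bigl(n^{-3/2}/\tilde s_*\bigr),\\
Q_u''(0)&=\psi^{n-3}\sum_{j,k}a_ja_k\partial_j\partial_kJ+O_\prec\bigl(n^{-2}/\tilde s_*\bigr).
\end{aligned}$$

Now $\mathrm E[Te^{itL}]=\int\{\psi+a(u)\}Q_u(1)\,dP(u)$. Insert the Taylor expansion of $Q_u(1)$. The main terms that are linear in $a$ add up to $\psi^{n-1}P(aw)$, which equals $\mathrm E[\mathbb P_nw\,e^{itL}]$. Since $a_j=itG_j/(\sigma\sqrt n)+O_\prec(s_j/n)$, the remaining terms give

$$\mathrm E[Re^{itL}]=n^{-1}e^{-t^2/2}\bigl\{b_n(P)-t^2\lambda/(2\sigma^2)\bigr\}+O_\prec(n^{-3/2}).$$

Apply the same interpolation to $Y$, using all $n$ factors and one derivative. Resampling one observation changes $Y$ by $O_\prec(1/n)$ in $L^1$. Hence $\mathrm E[Ye^{itL}]=\psi^n\mathrm EY+O_\prec(n^{-1/2})$. By independence, we also have

$$\mathrm E[L\,\mathbb P_nf_i\,e^{itL}]=\frac{r_i(1-t^2)}{\sqrt n}e^{-t^2/2}+O_\prec(1/n),\qquad \psi^n=e^{-t^2/2}\Bigl\{1+\frac{(it)^3\kappa}{6\sigma^3\sqrt n}\Bigr\}+O_\prec(|t|/n).$$

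Expanding $e^{it(W-L)}$ to first order, we conclude that

$$\mathrm Ee^{itW}=e^{-t^2/2}\Bigl[1+\frac{it}{\sqrt n}\Bigl\{\frac{b_n(P)}\sigma+\mathrm EY+r_i\Bigr\}+\frac{(it)^3}{\sqrt n}\Bigl\{\frac{\kappa+3\lambda}{6\sigma^3}+r_i\Bigr\}\Bigr]+O_\prec(|t|/n). \tag{10}$$

The main term is the Fourier–Stieltjes transform of the claimed expansion.

*Step 3: frequencies $n^\varepsilon\le|t|\le n^{1-\varepsilon}$.* We use the device of varying a block of observations, familiar from the theory of U-statistics [4]. The block is confined to $\mathcal Q$, so that no extreme rank moves.

Let $\psi_{\mathcal Q}$ be the characteristic function of $w/\sigma$ under $P(\cdot\mid\mathcal Q)$. If $\delta_0$ is small, Cramér's condition and admissibility give $|\psi_{\mathcal Q}(y)|\le1-c$ for $1\le|y|\le n^{1/2-\varepsilon}$. The inequality $1-|\psi_{\mathcal Q}(2y)|^2\le4\{1-|\psi_{\mathcal Q}(y)|^2\}$ then shows that

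$$|\psi_{\mathcal Q}(t/\sqrt n)|\le\exp\{-c\min(1,t^2/n)\}.$$

Select the first $m=\lceil n^\varepsilon\max(1,n/t^2)\rceil$ observations in $\mathcal Q$, which exist with overwhelming probability. Let $\mathcal G$ record their indices and all other observations. Given $\mathcal G$, the selected observations are independent with law $P(\cdot\mid\mathcal Q)$, and $\bar Y$ is constant.

Moving an observation from $x\in\mathcal Q$ to $x'\in\mathcal Q$ alters only ranks of coordinates in $[\delta_0,1-\delta_0]$. By (5), it changes $nT$ by

$$J(x')-J(x)+\sum_j\mathbb P_n\bigl[(1\{x_j'\le y_j\}-1\{x_j\le y_j\})\,\partial_jJ(y)\bigr]+O_\prec(n^{-1/2}).$$

By Hoeffding's inequality, this is $w(x')-w(x)+O_\prec(n^{-1/2})$. So $\Delta$ changes by $O_\prec(1/n)$. With $\Delta_0=\mathrm E[\Delta\mid\mathcal G]$, principle (B) gives

$$t(\Delta-\Delta_0)\prec|t|\sqrt m/n\le2n^{-\varepsilon/2}.$$

Next, the selected observations contribute at most $m/n\le2n^{-\varepsilon}$ to each $\hat U_{lj}$. This contribution is constant unless $U_{lj}\in[\delta_0,1-\delta_0]$. In the latter case $s(\hat U_{lj})\ge c$, on a $\mathcal G$-measurable event of overwhelming probability. Expand $J(\hat U_l)$ in these contributions to a high fixed order. For any $A$, we find that up to $O(n^{-A})$ the statistic $\Delta$ is a sum of polynomially many, polynomially bounded terms, each involving boundedly many selected observations.

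Finally, expand $e^{it(\Delta-\Delta_0)}$ to a fixed order so high that the remainder has mean $O(n^{-2})$. In every resulting term, all but boundedly many selected observations occur only in $e^{itL}$. Integrating them out produces a factor at most $\exp(-cn^\varepsilon)$. Hence $\mathrm Ee^{itW}=O(n^{-2})$ throughout this range.

*Step 4.* Apply Esseen's smoothing inequality with cutoff $n^{1-\varepsilon}$. By (10) and Step 3, the uniform error is $O(n^{-1+K\varepsilon})$, where $K$ does not depend on $\varepsilon$. Since $\varepsilon$ may be taken arbitrarily small, the proposition follows. ∎

**Lemma A.5.** *The statistics $e_n$ and $b_n(\mathbb C_n^\beta)$ are stable.*

*Proof.* Let $V_r$ be the beta vector with rank vector $r$, and evaluate $s_j$ and $s_*$ at $r/(n+1)$. The distribution function of $\mathcal B(r_j,n+1-r_j)$ at $t$ is $\Pr\{\operatorname{Bin}(n,t)\ge r_j\}$. Therefore, raising $r_j$ by one changes $\mathrm Ef(V_r)$ by

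$$(n+1)^{-1}\,\mathrm E\,\partial_jf(\tilde V), \tag{11}$$

where $\tilde V_j\sim\mathcal B(r_j+1,n+1-r_j)$ and the other coordinates are as in $V_r$. Note that $\mathrm E[1/s(\tilde V_j)]\le K/s_j$.

The Taylor argument of Lemma A.3 shows that $\mathrm EJ_0(V_r)-J_0(r/(n+1))\prec1/(ns_*)$. By (11), it also shows that a unit change of $r_j$ alters this quantity by $O_\prec\{1/(ns_j\cdot ns_*)\}$.

When the first observation moves, every other rank changes by at most one, and only ranks with $s_j\ge\delta$ change. Since $\sum_i1/\{ns_*(\hat U_i)\}\prec1$, the statistic $e_n$ is stable.

For $b_n$, observe that $\eta(u;P)$ is a function of the law of $\xi_2$, whose mean is $u$. Move mass between two points of $\{0,1\}^d$ that differ only in coordinate $j$. By Lemma A.3, the derivative of $\eta$ in this direction is $\prec1/(s_j\,n\tilde s_*)$. Hence

$$D_j\eta(u;P)\prec\frac1{n\tilde s_*},\qquad \eta(u;P)-\eta(u;P')\prec\frac1{n\tilde s_*}\sum_j\frac{\Pr(\xi_j\ne\xi_j')}{s_j}, \tag{12}$$

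for any coupling of the indicator vectors $\xi$ and $\xi'$ under two copulas $P$ and $P'$.

Let $P$ and $P'$ be the empirical beta copulas of the two samples. By (11) and the first bound in (12), the argument used for $e_n$ gives $n(P-P')\eta(\cdot\,;P')\prec1/(n\delta)$.

Couple $P$ and $P'$ by choosing the same index and comonotone beta variables. Let $r_j\le r_j'$ be the two $j$th ranks of the first observation. By telescoping and Markov's inequality,

$$\Pr(\xi_j\ne\xi_j')=\frac2n\Pr\{r_j\le\operatorname{Bin}(n,u_j)<r_j'\}\le\frac{4s(u_j)}{n\delta}.$$

The second bound in (12) now gives $nP\{\eta(\cdot\,;P)-\eta(\cdot\,;P')\}\prec1/(n\delta)$. ∎

**Proof of Proposition 2.3.** Condition 2.1 and the uniform margins justify differentiation under the integral. Thus $\mathrm E[J_0\mid U_j]=0$ for every $j$, and $-C\dot J_{\theta_0}=CJ_0^2>0$. If $J_0$ were a sum of functions of single coordinates, it would be orthogonal to itself. So some mixed derivative, say $\partial_1\partial_2J_0$, is nonzero on a box.

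On that box, $\partial_1w$ is $\partial_1J_0$ plus a function of $u_1$ alone. It is therefore nonzero almost everywhere. The law of $w$ thus has an absolutely continuous component, which implies Cramér's condition. ∎

**Proof of Proposition 3.3.** An additive score has the same $b_n$ under every copula, which proves the last assertion. Let $\zeta(t)=\{ns(t)\}^{-1/2}$ if $ns(t)\ge1$, and $\zeta(t)=1-\log\{ns(t)\}$ otherwise. Put $\zeta_j=\zeta(u_j)$ and

$$\mathcal E(u)=n\sum_jA_j(u)\zeta_j^3,\qquad \epsilon_n^2=n\sum_j\int_0^1\bar A_j\,\zeta^3\,dt .$$

The measures $n\zeta^3dt$ have bounded mass, and their mass on compact subsets of $(0,1)$ tends to zero. Hence $C\mathcal E\le K\epsilon_n=O(1)$, and $\epsilon_n\to0$ for vanishing envelopes. We bound every error by $K\epsilon_n$, with $K$ independent of $C$.

*Step 1: moments.* Condition on $U_1=u$, and generate $V$ from $\hat U_1$. Let $Z$ be $\hat U_{1j}$ or $V_j$. The Chernoff bounds for binomial and beta variables give, for every $p$,

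$$\|\operatorname{logit}Z-\operatorname{logit}u_j\|_p+\|\zeta(Z)\|_p\le K\zeta_j,\qquad \|\tilde s(Z)/\tilde s_j\|_p+\|\tilde s_j/\tilde s(Z)\|_p\le K. \tag{13}$$

Put $\Lambda_j=\operatorname{logit}\hat U_{1j}-\operatorname{logit}u_j$ and $X_j=(\hat U_{1j}-u_j)/s_j$. We have

$$\Lambda_j=X_j-\tfrac12(1-2u_j)X_j^2+O(|X_j|^3+|\Lambda_j|^3).$$

The first two binomial moments therefore yield

$$\mathrm E\Lambda_j=\frac{1-2u_j}{2n\tilde s_j}+O(\zeta_j^3),\qquad \mathrm E\Lambda_j\Lambda_k=\frac{\Gamma^P_{jk}}{n\tilde s_j\tilde s_k}+O(\zeta_j^3+\zeta_k^3).$$

If a coordinate involved has $ns_j<1$, these formulas follow directly from (13).

Expand $J_0$ in logit coordinates. Bound each error term using the envelope of the coordinate in it with the largest $\zeta_j$. For every copula $P$, this gives

$$|n\eta(u;P)-g_{n,P}(u)|\le K\mathcal E(u). \tag{14}$$

Thus $|b_n(C)-Cg_{n,C}|\le K\epsilon_n$. By exchangeability and (13), $\mathrm E[\mathbb C_n^\beta\mathcal E]\le KC\mathcal E$. So the error made by using (14) at $P=\mathbb C_n^\beta$ also has mean at most $K\epsilon_n$.

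*Step 2: changing the measure.* Let $g=g_{n,C}$. Since $|\Gamma_{jk}|\le\min(s_j,s_k)$ and $\Gamma_{jk}$ is Lipschitz with constant one in each coordinate,

$$|g|\le K\sum_jA_j/\tilde s_j,\qquad |D_lg|\le K\sum_j\min(A_j,A_l)/\tilde s_j .$$

The first bound gives $\mathrm E|(\mathbb P_n-C)g|\le(Cg^2/n)^{1/2}\le K\epsilon_n$. The second bound and (13) give $\mathrm E[\,|g(V)-g(u)|\mid U_1=u]\le K\mathcal E(u)$. Hence $\mathrm E|(\mathbb C_n^\beta-C)g|\le K\epsilon_n$.

*Step 3: changing the integrand.* Only the terms with $j\ne k$ depend on $P$. Write $\Gamma^\beta$ for $\Gamma$ at $\mathbb C_n^\beta$. Up to sign, $(\Gamma^\beta_{jk}-\Gamma^C_{jk})(v)$ is the mass that $\mathbb C_n^\beta-C$ gives to the quadrant between $(v_j,v_k)$ and the nearest corner. For $\delta\ge1/n$, we claim that

$$\Bigl\|\sup_{s(v_j),\,s(v_k)\le\delta}|\Gamma^\beta_{jk}-\Gamma^C_{jk}|(v)\Bigr\|_2\le K(\delta/n)^{1/2}. \tag{15}$$

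The crossing bounds in Step 1 of Lemma A.2 reduce this to the same statement for $\mathbb P_n-C$ over quadrants and marginal tails. These sets form a VC class with an envelope of $L^2$ norm at most $K\sqrt\delta$. The maximal inequality [19, Theorem 2.14.1] bounds the $L^2$ norm of the supremum by a constant times $n^{-1/2}$ times that of the envelope. This proves (15). Conditioning on $U_1$ changes the bound by $O(1/n)$.

Say $s_j\le s_k$. Sum (15) over $\delta=2^i\tilde s_k$, $i\ge0$, with weights $2^{-i}$, and use (13) and Hölder's inequality. Given $U_1=u$, the mean absolute change in the $(j,k)$ term of $g$ at $V$ is then at most

$$KA_j(u)\,\frac{(\tilde s_k/n)^{1/2}}{\tilde s_j\tilde s_k}\le K\mathcal E(u).$$

Steps 1–3 prove (b).

*Step 4: the smoothing bias.* Given $\hat U_1$, the $V_j$ are independent, with means $\hat U_{1j}$ and variances $s(\hat U_{1j})/(n+2)$. The computation in Step 1 gives $|e_n-\hat P_ng_n^\circ|\le K\hat P_n\mathcal E$. Step 2 applies with $g_n^\circ$ and $\hat U_1$ in place of $g$ and $V$. This gives the formula for $\mathrm Ee_n$. The bound $O(\log n)$ follows from $\int dt/\tilde s(t)=O(\log n)$. ∎

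**Proof of Theorem 3.4.** By Lemma A.2, Proposition A.4 applies conditionally to $\mathbb C_n^\beta$. This gives (2) with remainder $O_\prec(1/n)$. Part (b) follows from Proposition 3.3.

For (a), Taylor's formula gives, uniformly in $u$ and $P$,

$$n\eta(u;P)=\sum_j(1-2u_j)\partial_jJ_0+\tfrac12\sum_{j,k}\Gamma^P_{jk}\partial_j\partial_kJ_0+O(n^{-1/2}).$$

At $P=C$ the main term is regular. The crossing bounds and Hoeffding's inequality give $\|\Gamma^\beta-\Gamma^C\|_\infty\prec n^{-1/2}$. By (7), $b_n(\mathbb C_n^\beta)-b_n(C)\prec n^{-1/2}$.

For (c), the Fisher information is bounded. So $C_{\hat\theta}$ is at Hellinger distance $\prec n^{-1/2}$ from $C$, and it is admissible. It remains to show that $\partial_\vartheta b_n(C_\vartheta)\prec1$. With $J_\vartheta$ the untruncated likelihood score,

$$\partial_\vartheta b_n(C_\vartheta)=n\int\bigl\{\eta J_\vartheta+\partial_\vartheta\eta\bigr\}\,dC_\vartheta,\qquad \partial_\vartheta\eta(u;C_\vartheta)=(n-1)\,\mathrm E_\vartheta\bigl[J_0(\hat U(u))J_\vartheta(U_2)\bigr].$$

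Expand the last expectation like $Q_u'(0)$, with $J_\vartheta$ in place of $a$. Its main term vanishes, because $C_\vartheta[J_\vartheta1\{x_j\le u_j\}]=0$. The remainder is $\prec\{\log(1/s_*)\}^K/(n\tilde s_*)$, and so is $\eta J_\vartheta$. Integration gives the claim. ∎

**Proof of Theorem 3.6.** We use Le Cam's two-point method, perturbing $C$ at $k$ scales near $1/n$. Let $\chi_S\ne0$ be smooth and supported in the interior of $S$. Put

$$N_0(x)=c_1\omega^{-2}\chi_S(x)\cos\{\omega(x_1+x_2)\},\qquad N(u)=\sum_{i=1}^k\delta_iN_0(u/\delta_i),\qquad \delta_i=L_0^i/n .$$

Choose the constant $L_0$ so large that the squares $\delta_iS$ are disjoint and $s_j/\tilde s_j\ge1/2$ on them. The signed measure $\nu$ with density $\partial_1\partial_2N$ has zero margins. For small $c_1$ and $\omega\ge1$, its density is bounded in absolute value by that of $C$. Hence $C\pm\nu$ are copulas, at $\chi^2$ distance at most $K_k/n$ from $C$.

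The functional $\mathcal F(P)=Pg_{n,P}$ is quadratic in $P$, and

$$\mathcal F(C+\nu)+\mathcal F(C-\nu)-2\mathcal F(C)=2\int\frac{s_1s_2}{\tilde s_1\tilde s_2}\,\partial_1\partial_2J_0\;N\,d\nu=2\sum_{i=1}^k\int_S\mu_i\,N_0\,\partial_1\partial_2N_0\,dx .$$

Here the rescaled weights $\mu_i$ have a common sign, by continuity, and satisfy $c_0/4\le|\mu_i|\le K$. Moreover,

$$N_0\,\partial_1\partial_2N_0=-c_1^2\omega^{-2}\bigl[\chi_S^2\cos^2\{\omega(x_1+x_2)\}+O(1/\omega)\bigr].$$

For a large fixed $\omega$, the second difference of $\mathcal F$ thus has absolute value at least $2ck$. By the uniformity in Proposition 3.3(a), one of the copulas $C\pm\nu$, which we call $C_n'$, satisfies

$$|b_n(C_n')-b_n(C)|\ge ck-K, \tag{16}$$

with $c$ and $K$ independent of $k$. For any event $\mathcal A$ determined by the sample, the Cauchy–Schwarz inequality gives

$$\Pr\nolimits_C(\mathcal A)\ge e^{-K_k}\Pr\nolimits_{C_n'}(\mathcal A)^2. \tag{17}$$

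By Proposition 3.3(b), (16) and Markov's inequality, the event $|b_n(\mathbb C_n^\beta)-b_n(C)|\ge ck-K'$ has probability at least $1/2$ under $C_n'$. Here $K'$ is again independent of $k$. Taking $k$ large and using (17) and (2) proves (a).

The sequence $C_n'$ is admissible. For large $k$ and all large $n$, Proposition A.4 and (16) give $\sqrt n\,\|H_n^1(\cdot\,;C_n')-H_n^1(\cdot\,;C)\|_\infty\ge2m$. Let $\mathcal A=\{\sqrt n\,\|\hat H-H_n^1(\cdot\,;C)\|_\infty\ge m\}$. If $\Pr_{C_n'}(\mathcal A)\le1/2$, the error under $C_n'$ is at least $m/\sqrt n$ with probability at least $1/2$. Otherwise, (17) bounds $\Pr_C(\mathcal A)$ from below. This proves (b).

Part (c) follows from Lemma A.2, Proposition A.4 and the uniform bound in Proposition 3.3(b). ∎

**Proof of Theorem 3.7.** Write $b^\#=b_n(\mathbb C_n^\beta)$. Inverting the conditional expansion shows that the $\alpha$-quantile of $H_n^i(\cdot\,;\mathbb C_n^\beta)$ is

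$$z+n^{-1/2}\{b^\#/\sigma+p_i(z)\}+O_\prec(1/n). \tag{18}$$

By Lemma A.5, we may apply Proposition A.4 with $Y=-b^\#/\sigma$. This gives the expansion in (a). Its correction term is the same at $z$ and $-z$, so it cancels for equal-tailed intervals. In the two remaining cases of (a), the proof of Theorem 3.4 shows that the bootstrap bias is $b_n(C)+O_\prec(n^{-1/2})$. Theorem 3.1 then gives the result.

The first bound in the proof of Lemma A.5 gives $(\mathbb C_n^\beta-\hat P_n)\partial_\theta^rJ_\theta\prec1/n$, uniformly in $\theta$. Therefore

$$\theta^\beta-\hat\theta=e_n/(nI)+O_\prec(n^{-3/2}). \tag{19}$$

Since $\hat\tau^\#-\tau\prec n^{-1/2}$, centering at $\hat\theta$ replaces $b^\#$ by $b^\#+e_n$ in (18). This proves (b).

For (c), we need to compare $\tau(\mathbb C_n^\beta)$ with $\hat\tau$. By (19), both may be evaluated at $\hat\theta$ at a cost of $O_\prec(1/n)$. The two values of $I$ also differ by $O_\prec(1/n)$.

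With bounded logit derivatives, the bounds for $\mathbb C_n^\beta-\hat P_n$ in the proof of Lemma A.2 hold with fixed constants. Up to an additive constant, the two influence functions therefore differ at $\hat U_i$ by at most $K\{ns_*(\hat U_i)\}^{-1/2}$. Also, $w_{\mathbb C_n^\beta}$ is Lipschitz in logit coordinates with a fixed constant. Couple the two laws as in that proof and use the triangle inequality for standard deviations. The two values of $\sigma$ differ by at most

$$K\bigl[\hat P_n\{1/(ns_*)\}\bigr]^{1/2}\le K(n^{-1}\log n)^{1/2}.$$

By (18) and (19), with overwhelming probability the event $\theta_0\le\theta_\alpha^\#$ thus takes the form

$$S_n+\frac{b^\#+e_n}{\sigma\sqrt n}\ge-z+O\bigl((n^{-1}\log n)^{1/2}\bigr).$$

Apply Proposition A.4 with $Y=(b^\#+e_n)/\sigma$, and use $\mathrm Eb^\#=b_n(C)+O(1)$ from Proposition 3.3. ∎

## References

1. W. Albers, P. J. Bickel and W. R. van Zwet. Asymptotic expansions for the power of distribution free tests in the one-sample problem. *Annals of Statistics*, 4:108–156, 1976.
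2. V. Bentkus, F. Götze and W. R. van Zwet. An Edgeworth expansion for symmetric statistics. *Annals of Statistics*, 25:851–896, 1997.
3. B. Berghaus, A. Bücher and S. Volgushev. Weak convergence of the empirical copula process with respect to weighted metrics. *Bernoulli*, 23:743–772, 2017.
4. P. J. Bickel, F. Götze and W. R. van Zwet. The Edgeworth expansion for U-statistics of degree two. *Annals of Statistics*, 14:1463–1484, 1986.
5. R. J. M. M. Does. An Edgeworth expansion for simple linear rank statistics under the null-hypothesis. *Annals of Statistics*, 11:607–624, 1983.
6. C. Genest, K. Ghoudi and L.-P. Rivest. A semiparametric estimation procedure of dependence parameters in multivariate families of distributions. *Biometrika*, 82:543–552, 1995.
7. C. Genest and B. Rémillard. Validity of the parametric bootstrap for goodness-of-fit testing in semiparametric models. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 44:1096–1127, 2008.
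8. C. Genest and L.-P. Rivest. Statistical inference procedures for bivariate Archimedean copulas. *Journal of the American Statistical Association*, 88:1034–1043, 1993.
9. P. Hall. *The Bootstrap and Edgeworth Expansion*. Springer, New York, 1992.
10. A. Kiriliouk, J. Segers and H. Tsukahara. Resampling procedures with empirical beta copulas. arXiv:1905.12466, 2019.
11. I. Kojadinovic and J. Yan. Comparison of three semiparametric methods for estimating dependence parameters in copula models. *Insurance: Mathematics and Economics*, 47:52–63, 2010.
12. I. Kojadinovic and B. Yi. Resampling techniques for a class of smooth, possibly data-adaptive empirical copulas. arXiv:2301.05495, 2023.
13. H. Putter and W. R. van Zwet. Empirical Edgeworth expansions for symmetric statistics. *Annals of Statistics*, 26:1540–1569, 1998.
14. F. H. Ruymgaart, G. R. Shorack and W. R. van Zwet. Asymptotic normality of nonparametric tests for independence. *Annals of Mathematical Statistics*, 43:1122–1135, 1972.
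15. W. Schneller. Edgeworth expansions for linear rank statistics. *Annals of Statistics*, 17:1103–1123, 1989.
16. J. Segers, M. Sibuya and H. Tsukahara. The empirical beta copula. *Journal of Multivariate Analysis*, 155:35–51, 2017.
17. Tail-dependent smooth empirical copulas. arXiv:2612.24842, 2026.
18. H. Tsukahara. Semiparametric estimation in copula models. *Canadian Journal of Statistics*, 33:357–375, 2005.
19. A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, New York, 1996.
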